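\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\lo}{\underline{\chi}}
\newcommand{\up}{\overline{\chi}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ra}{\mathsf a}
\newcommand{\rr}{\mathsf r}
\newcommand{\rp}{\mathsf p}
\newcommand{\rf}{\mathsf f}
\newcommand{\rz}{\mathsf z}

\begin{document}

\title{About the Worst Average Flow of Closed Road Networks in the Minplus Traffic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farhi, Goursat and Quadrat describe traffic with priority junctions by a non-monotone minplus dynamics, and approximate its average flow by an additive eigenvalue. We study how far this extends to many junctions. We consider closed networks with balanced turning proportions, a class which contains their two roads and their regular towns. If the network carries $V$ cars and its shortest circuit has $g$ cells, then from every initial marking at least $\min(V,g-V)$ cars move per step in the long run. In particular, for $V\le g/2$ the average flow exists and equals the unique nonnegative eigenvalue. Two families of networks with long roads show that this is optimal. On a long enough necklace of crossings, for any density $1/4<d<1$, an open set of markings produces a permanent travelling jam with flow close to $(1-d)/3$. The eigenvalue is $1/4$ for $d<1/2$ and $0$ for $d>1/2$, and it follows that the constant $1/2$ in $V\le g/2$ cannot be raised. On a network made of a diverge, a crossing and a merge, the flow can be arbitrarily small, and the lower bound can be approached, although $V<g$ and the only nonnegative eigenvalue is the capacity $1/4$.
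\end{abstract}

\section{Introduction}

This paper asks how much of the fundamental diagram of Farhi, Goursat and Quadrat~\cite{FGQ} survives when the number of junctions is arbitrary. The answer involves the number $V$ of cars and the \emph{girth} $g$, which is the number of cells of a shortest circuit. For closed networks with balanced turning proportions (defined in Section~\ref{Model}) we establish three points:
\begin{itemize}
\item In the long run, at least as many cars move as on a single circular road with $g$ cells and $V$ cars. Hence the average flow equals the eigenvalue, for every initial marking, when $V\le g/2$ (Theorem~\ref{Main}).
\item This equality fails for $V/g$ arbitrarily close to $1/2$, on networks built only from the junction of~\cite{FGQ} and from roads of equal lengths (Theorem~\ref{Neck}).
\item If diverges and merges are allowed, the lower bound cannot be improved for any value of $V/g$ in $(1/2,1)$, even among networks whose only eigenvalue is the capacity. The ratio of the flow to the eigenvalue can be arbitrarily small (Theorem~\ref{Three}).
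\end{itemize}
Eigenvalues are always nonnegative here.

On a circular road the dynamics is minplus linear, and the flow at density $\rho$ is $\min(\rho,1-\rho)$~\cite{Blank,FGQ}. A priority junction destroys monotonicity, so the Perron--Frobenius theory of~\cite{GG} no longer identifies the flow with an eigenvalue. For two roads with one junction, the eigenvalue is computed in~\cite{FGQ,Farhi}. It has four phases, called free, saturation, recession and freeze. The simulations of~\cite{FGQ,Phases} suggest that it is a good approximation of the flow when it is unique, and they give diagrams of the same shape for larger networks. Allamigeon, Capetillo and Gaubert~\cite{ACG} have since studied the existence of stationary regimes for general dynamics with priorities. Our concern is the trajectories which do not approach such a regime.

Two other lines of work are close to ours:
\begin{itemize}
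\item Austin and Benjamini~\cite{AB} proved that fewer than $n/2$ cars on an $n\times n$ Biham--Middleton--Levine torus always end up moving freely. This is the closest result to Theorem~\ref{Main} that we know. Their cars do not turn, and their proof uses the diagonals of the torus. We count instead the cars met by an observer who follows the congestion backward in time. Such observers are classical on a single road~\cite{Newell,Dag}.
\item Flows which oscillate or depend on the initial state are known in several models. They occur in two-ring networks~\cite{DGG}, in open diverge--merge networks with a bottleneck~\cite{Jin}, and in exclusion processes where conflicts lower the capacity of a merge~\cite{YYN}. Priorities can also waste capacity in closed multiclass queueing networks~\cite{HN}. Our examples have one class of cars, junctions which never refuse a car when they have room, and a unique stationary flow.
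\end{itemize}

There are three parts. Section~\ref{Model} sets up the dynamics on a network and derives its local properties. Section~\ref{Bound} proves the lower bound. Section~\ref{Examples} gives a limit system for long roads and the two examples. The stability of the examples is verified in the Appendix.

\section{Network Dynamics}\label{Model}

\subsection{Balanced networks}

A \emph{network} is a finite strongly connected directed graph, possibly with loops and parallel edges. Its nodes are \emph{junctions} and its edges are \emph{roads}. A junction has one or two entering roads and one or two leaving roads. When two roads enter, one is the \emph{priority} road and the other the \emph{non-priority} road. A road $e$ has an integer length $L_e\ge2$ and a turning proportion $\alpha_e>0$. We always assume that the network is \emph{balanced}:
\begin{equation}\label{bal}
\sum_{e\text{ leaving }v}\alpha_e=\sum_{e\text{ entering }v}\alpha_e=1\qquad\text{for every junction }v .
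\end{equation}
It is \emph{standard} if every junction has two entries and two exits and all $\alpha_e=1/2$. The two roads and the regular towns of~\cite{FGQ} are standard. We denote by $g$ the least total length of a circuit, and put $\Lambda=\max_eL_e$.

A road $e$ from $u$ to $v$ has \emph{places} $(e,0),\dots,(e,L_e-1)$. The place $(e,0)$ contains the cars which are in the junction $u$ and are heading for $e$. The other places are \emph{sections}. A \emph{cell} is a section or a junction, so each place is followed by one cell. A \emph{marking} gives a nonnegative real content to each place, with total at most $1$ in each cell. The sum of all contents is $V>0$.

Step $k$ transforms the marking $x^{k-1}$ into $x^k$. A place with content $x$, followed by a cell with content $y$, sends $\min(x,1-y)$ to this cell. The exception is the last section of a non-priority road, which sends $\min(x,1-y-f)$, where $f$ is the amount sent by the priority road. What enters a junction is divided among its places in the proportions $\alpha_e$.

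Let $q^k_{e,i}$ be the amount which has entered $(e,i)$ during steps $1,\dots,k$. Let $E^k_e=q^k_{e,L_e}$ be the amount which has left $e$, and let $S^k_v=\sum_{e\text{ entering }v}E^k_e$. Then
\begin{equation}\label{count}
q^k_{e,0}=\alpha_eS^k_u,\qquad x^k_{e,i}=x^0_{e,i}+q^k_{e,i}-q^k_{e,i+1}.
\end{equation}
For the standard network with one junction, these counters obey exactly the minplus junction dynamics of~\cite{FGQ}. We use ordinary algebra throughout.

\subsection{Queues and free spaces}

Write $\inn^k_c$ and $\out^k_c$ for the amounts entering and leaving a cell $c$ at step $k$. The rules give
\begin{equation}\label{basic}
\inn^k_c\le x^k_c\le 1-\out^k_c,\qquad \inn^{k-1}_c+\inn^k_c\le x_c^{k-1}+\inn^k_c\le1 .
\end{equation}
A place \emph{holds} at step $k$ if it sends less than its content. A cell holds if one of its places does. A cell is \emph{tight} at step $k$ if $x^{k-1}_c+\inn^k_c=1$.

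\begin{lemma}\label{Local}
(a) If a place holds at step $k$, the next cell is tight at step $k$.

(b) If a section is tight at step $k$, then either it holds at step $k+1$, or it sends a total of $1$ during steps $k$ and $k+1$. In both cases the next cell is tight at step $k+1$.

(c) If a place holds at step $k\ge2$ and the next cell is a section, this section holds at step $k-1$.
\end{lemma}
\begin{IEEEproof}
Part (a) is immediate from the rules. In (b) the section has content $1-\out^k$ at time $k$, which gives the alternative. We conclude by (a) in the first case and by~\eqref{basic} in the second. For (c), let $f$ be the amount sent by the place at step $k-1$. If the section does not hold at that step, its content at time $k-1$ is $f$. The content of the place is at most $1-f$ by~\eqref{basic}, so the place cannot hold at step $k$.
\end{IEEEproof}

Let $b_e=\sum_ix^0_{e,i}$ be the initial \emph{load} of a road $e$ from $u$ to $v$. For $k\ge\Lambda$ we define its \emph{queue} $Q_e$, its \emph{free space} $H_e$, and the total queue $W_v$ at $v$:
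\begin{equation}\label{QH}
\begin{gathered}
Q^k_e=b_e+\alpha_eS_u^{k-L_e}-E^k_e,\qquad H^k_e=L_e-b_e+E_e^{k-L_e}-\alpha_eS^k_u,\\
W^k_v=\sum_{e\text{ entering }v}Q^k_e .
\end{gathered}
\end{equation}
Let $h^k_{e,i}=x^0_{e,i}+q^{k-1}_{e,i}-q^k_{e,i+1}$ be the amount held in $(e,i)$ at step $k$. Telescoping gives
\begin{equation}\label{tele}
Q^k_e=\sum_{i=0}^{L_e-1}h_{e,i}^{k-L_e+1+i},\qquad
H^k_e=\sum_{i=0}^{L_e-1}\big(1-x_{e,i}^{k-i-1}-\inn_{e,i}^{k-i}\big),
\end{equation}
and all the terms are nonnegative.

\begin{lemma}\label{Junction}
Let $v$ be a junction and $k\ge\Lambda$.

(a) If $W^k_v>0$, then $v$ is tight at step $k$.

(b) If $W^k_v>0$ and $v$ does not hold at step $k-1$, then $S^k_v-S^{k-2}_v=1$. If moreover $k\ge\Lambda+2$, then $W^{k-2}_v>0$.

(c) If $H^k_e\ge1$ for all roads $e$ leaving $v$, then $v$ does not hold at step $k-1$.

(d) If the priority road entering $v$ has $Q^k_e>0$, the other road sends nothing to $v$ at step $k$.
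\end{lemma}
\begin{IEEEproof}
Suppose that $Q^k_e>0$ for a road entering $v$. By~\eqref{tele} and Lemma~\ref{Local}(a,b), the last section of $e$ holds at step $k$ or is tight at step $k-1$. So it holds at step $k$ or sends $1$ during steps $k-1$ and $k$. In both cases $v$ is tight at step $k$ and, if $e$ has priority, no room is left for the other road. This proves (a) and (d).

In (b) we have $x_v^{k-1}=\inn_v^{k-1}$, so (a) gives the first claim. By~\eqref{bal} and~\eqref{basic}, the sum of the $\alpha_eS_u^{k-L_e}$ over the roads entering $v$ increases by at most $1$ in two steps. Hence $W_v^{k-2}\ge W_v^k$.

For (c), suppose that $(e,0)$ holds at step $k-1$. By Lemma~\ref{Local}(c,a), each section $(e,i)$ is tight at step $k-i$. Only the term $i=0$ remains in~\eqref{tele}, and $H^k_e\le1-x^{k-1}_{e,0}<1$.
\end{IEEEproof}

\subsection{Growth rate and eigenvalues}

Put $N=2\sum_e\alpha_eL_e$ and call $d=V/N$ the \emph{density}. In a standard network $N$ is the total length of the roads.\footnote{For one junction, \cite{FGQ} divides by $N-1$ instead.} The loads are bounded, hence so is $S^k_v-\sum_{e=(u,v)}\alpha_eS^k_u$. The matrix in this expression is stochastic and irreducible, so all the differences $S^k_u-S^k_v$ are bounded. The \emph{lower and upper average flows}
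$$\lo=\liminf_k S^k_v/2k,\qquad \up=\limsup_k S^k_v/2k$$
therefore do not depend on $v$. When they coincide in a standard network, their value is the growth rate of~\cite{FGQ}. The total distance travelled up to time $k$ is
\begin{equation}\label{dist}
D^k=\sum_e\sum_{i=1}^{L_e}q^k_{e,i}=NS^k_v/2+O(1).
\end{equation}
Thus $N$ times the flow is the average number of moving cars. Since $D^k\le Vk$, \eqref{dist} and~\eqref{basic} give $\up\le\lambda^*$, where $\lambda^*=\min(d,1/4)$.

We call $\lambda\ge0$ an \emph{eigenvalue} if some marking with $V$ cars is unchanged by a step in which every junction admits $2\lambda$. In a standard network these are the nonnegative additive eigenvalues of~\cite{FGQ}. Indeed, an eigenvector $q$ defines such a marking through~\eqref{count}, and every marking with $V$ cars is obtained from some $q$.

\begin{lemma}\label{Eigen}
(a) If $\lambda<\lambda^*$ is an eigenvalue, the corresponding marking has a circuit of tight cells. If $\lambda=0$, then $V\ge g$. If $\lambda>0$, the circuit can be chosen without priority roads.

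(b) $\lambda^*$ is an eigenvalue if $V\le N/4+\sum(1-\alpha_e)(L_e-1)$, the sum being over the non-priority roads.
\end{lemma}
\begin{IEEEproof}
(a) The amount moving at each step is $N\lambda<V$, so some place holds. The next cell $c$ is tight. Since $\inn_c\le2\lambda<1/2$, we have $x_c=1-\inn_c>\inn_c=\out_c$, so $c$ holds too. Continuing, we find a circuit of holding places, and its cells are tight. They are full if $\lambda=0$. If the last section of a priority road holds, the competing road sends nothing, so $\lambda=0$.

(b) Put $2\alpha_e\lambda^*$ in each place of $e$. If cars remain, then $\lambda^*=1/4$. Add them to the sections of the non-priority roads, starting from the downstream ends and filling each section up to $1-\alpha_e/2$. Every place of $e$ then sends $2\alpha_e\lambda^*$.
\end{IEEEproof}

\section{Traffic on an Arbitrary Balanced Network}\label{Bound}

With $V\ge g$ cars we can fill a circuit, and the flow is then zero. Below this value, the law of the circular road is a lower bound.

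\begin{theorem}\label{Main}
Consider a balanced network and any initial marking.

(a) We have $N\lo\ge\min(V,g-V)$. In particular, if $V\le g/2$, then $\lo=\up=d$, and $d$ is the unique eigenvalue.

(b) Suppose that, for every cell $c$, the cells from which $c$ can be reached in at most $g+\Lambda$ moves initially contain fewer than $\lfloor g/2\rfloor$ cars in total. Then all the cars move at every step $k\ge g+\Lambda$.
\end{theorem}

The condition in (b) holds when $V<\lfloor g/2\rfloor$. As it is local, it also applies to sparse markings of arbitrarily large towns.

\begin{IEEEproof}
\emph{Following the congestion.} For $k\ge\Lambda$, call the pair $(c,k)$ \emph{congested} if $c$ is a section and the preceding place holds at step $k$, or if $c$ is a junction and $W^k_c>0$. In both cases $c$ is tight at step $k$. Whenever a place holds at a step $k\ge\Lambda$, the next cell is congested at that step; for a junction this follows from~\eqref{tele}.

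Let $(c,k)$ be congested, with $k\ge\Lambda+2$. There are two cases:
\begin{itemize}
\item The cell $c$ holds at step $k-1$. Then $(c',k-1)$ is congested for a cell $c'$ following $c$. We call this an \emph{advance}.
\item The cell $c$ does not hold at step $k-1$. It is a junction by Lemma~\ref{Local}(c), and $(c,k-2)$ is congested by Lemma~\ref{Junction}(b). We call this a \emph{wait}.
\end{itemize}
Thus a hold at a step $k_0\ge\Lambda$ gives a chain of congested pairs $(c_0,k_0),\dots,(c_n,k_n)$ with $k_n\le\Lambda+1$. If $a_{ij}$ is the number of advances between the indices $i\le j$, then
\begin{equation}\label{time}
k_i-k_j=2(j-i)-a_{ij}.
\end{equation}

\emph{Counting the cars.} We represent the fluid by a measure of mass $V$ on paths, which we call cars. The initial place is distributed according to $x^0$. At each step a car leaves its place with probability equal to the amount sent divided by the content. On entering a junction it chooses the road $e$ with probability $\alpha_e$. By induction, the mass of the cars in a place at time $k$ is its content. Let $\Omega_j$ be the set of cars which are in $c_j$ at time $k_j-1$ or at time $k_j$. By tightness, $\Omega_j$ has mass $1$. For each car of $\Omega_j$, fix such a time $t_j$.

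Suppose that a car belongs to $\Omega_i$ and $\Omega_j$, with $i<j$. Then $t_j\le t_i$. Let $m_{ij}$ be the number of its moves between these times. We claim that
\begin{equation}\label{key}
a_{ij}+m_{ij}\ge g .
\end{equation}
The chain leads from $c_i$ to $c_j$, and the car from $c_j$ to $c_i$, both in the direction of the traffic. Together they form a closed walk of length $a_{ij}+m_{ij}$, so it suffices to exclude length $0$. In that case the chain waits at index $i$, so $c_i$ does not hold at step $k_i-1$. But the car stays in $c_i$ from $t_j\le k_i-2$ to $t_i\ge k_i-1$, which is impossible.

\emph{Proof of (a).} We may assume $V<g$. Put $\mu=\min(V,g-V)\le g/2$ and $a=a_{0n}$. Consider a car which belongs to $\omega$ of the sets $\Omega_j$. Adding~\eqref{key} over its consecutive indices shows that it makes at least $(\omega-1)g-a$ moves up to time $k_0$. The integral of $\omega$ is $n+1$. Hence, using~\eqref{time},
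\begin{align*}
D^{k_0}&\ge(n+1)g-V(g+a)\ge(g-V)a+g(n-a)-gV\\
&\ge\mu\big(a+2(n-a)\big)-gV\ge\mu(k_0-\Lambda-1)-gV .
\end{align*}
Given $k$, take for $k_0$ the last step in $[\Lambda,k]$ at which some place holds. Each later step adds $V\ge\mu$ to the distance. If there is no such step, then $D^k\ge V(k-\Lambda)$. In all cases $D^k\ge\mu(k-\Lambda-1)-gV$, and~\eqref{dist} gives $N\lo\ge\mu$.

If $V\le g/2$, we obtain $d\le\lo\le\up\le\min(d,1/4)$. This applies to stationary markings, so $d$ is the only possible eigenvalue. It is one by Lemma~\ref{Eigen}(b).

\emph{Proof of (b).} Put $p=\lfloor g/2\rfloor$, and suppose that a place holds at a step $k_0\ge g+\Lambda$. Then $n\ge p$ by~\eqref{time}. Since $m_{ij}\le k_i-k_j+1$, relations~\eqref{time} and~\eqref{key} show that $\Omega_i$ and $\Omega_j$ can meet only if $2(j-i)+1\ge g$. So the last $p$ sets are disjoint, and their union has mass $p$. If $\Omega_j$ is one of them, $c_n$ can be reached from the initial cell of any of its cars in at most
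$$k_j+a_{jn}=k_n+2(n-j)\le\Lambda+g$$
moves. This contradicts the assumption.
\end{IEEEproof}

The proof does not use which road has priority. It is valid for any merging rule, even a time-dependent one, which uses all the room of a junction whenever it makes a car wait.

\section{Permanent Jams}\label{Examples}

\subsection{Long roads}

Fix positive integers $\ell_e$ with maximum $\ell$, take $L_e=\ell_eL$, and measure times and amounts in units of $L$. The limit system below is a form of Newell's cumulative description of kinematic waves~\cite{Newell}, known on networks as the link transmission model~\cite{Yp}. What we need in addition is a comparison with the microscopic dynamics over an infinite time.

A \emph{solution} consists of numbers $b_e$ and continuous nondecreasing functions $E_e$ on $[-\ell,\infty)$. We define $S_v$ as before, and $Q_e,H_e,W_v$ for $t\ge0$ by~\eqref{QH} with $\ell_e$ in place of $L_e$. We require:
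\begin{itemize}
\item[(R1)] $S_v$ is $1/2$-Lipschitz, $Q_e\ge0$ and $H_e\ge0$.
\item[(R2)] $S_v$ has slope $1/2$ on any open interval where $W_v>0$ and $H_e>0$ for all $e$ leaving $v$.
\item[(R3)] The counter $E_r$ of a non-priority road is constant on any open interval where the competing road $p$ has $Q_p>0$.
\end{itemize}
For $e$ from $u$ to $v$, define the arrivals $A_e=E_e+Q_e$ and the bound $C_e=S_u+H_e/\alpha_e$ imposed on $S_u$. Put $A_v=S_v+W_v$, which is $1/2$-Lipschitz by~\eqref{bal}. Let $B_v$ be the minimum of $A_v$ and of the $C_e$ with $e$ leaving $v$. By considering the last time at which $S_v=B_v$, or at which $Q_p=0$, we see that the rules amount to
\begin{equation}\label{form}
\begin{aligned}
S_v(t)&=\min\Big\{S_v(0)+\tfrac t2,\ \min_{0\le s\le t}\big[B_v(s)+\tfrac{t-s}2\big]\Big\},\\
E_r(t)&=\max\Big\{E_r(0),\ \max_{0\le s\le t}\big[S_v(s)-A_p(s)\big]\Big\},\qquad E_p=S_v-E_r .
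\end{aligned}
\end{equation}

The \emph{state} at time $t$ consists of the loads $b_e+\alpha_eS_u(t)-E_e(t)$ and the increments $E_e(t+s)-E_e(t)$ for $-\ell\le s\le0$. We use the sup norm on states. The total load $\nu$ is constant. A state is \emph{admissible} if its counters are nondecreasing, its $S_v$ are $1/2$-Lipschitz, and its current $Q_e,H_e$ are nonnegative. The values $A_e(s)$ and $B_v(s)$ involve only times up to $s-1$. So~\eqref{form} constructs a unique solution from each admissible state, one unit of time after another. On bounded time intervals this solution is a Lipschitz function of the state. A solution \emph{starts at rest} if $E_e=0$ on $[-\ell,0]$.

Let $(\Gamma_\nu)$ be a continuous family of periodic orbits with a common period, indexed by their total load in an open interval. Let $\varphi(\nu)$ be the average slope of $S_v/2$ on $\Gamma_\nu$. We call the family \emph{absorbing} if, for each $\nu$, there are $\delta,T>0$ such that every admissible state within $\delta$ of $\Gamma_\nu$, with total load $\nu'$, is carried to $\Gamma_{\nu'}$ at time $T$.

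A marking is \emph{packed} if its junctions are empty and the sections of each road are filled from the downstream end.

\begin{lemma}\label{Transfer}
Let $(\Gamma_\nu)$ be absorbing, and suppose that the solution starting at rest with loads $b_e$ reaches one of these orbits in finite time. For each $L$ choose a packed marking, in such a way that its loads divided by $L$ tend to $b_e$. Then, for $L$ large, every marking in a neighborhood of the chosen one has
$$\lo,\ \up=\varphi(V/L)+O(1/L).$$
\end{lemma}
\begin{IEEEproof}
The microscopic counters satisfy~\eqref{form}, from any origin $k_0\ge\Lambda$, with an error bounded independently of $L$. For the first formula, the upper estimate follows from~\eqref{basic} and $S_v\le B_v$. For the lower estimate, go back from $k$ by steps of two as long as $j\ge k_0+2$ and $S_v^j-S_v^{j-2}=1$. By Lemma~\ref{Junction}(b,c), we stop with $j\le k_0+1$ or with $S_v^j\ge B_v^j-1/\min_e\alpha_e$. The second formula is exact: $E_r\ge S_v-A_p$, with equality whenever $E_r$ increases, by Lemma~\ref{Junction}(d).

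Rescale the counters by $\hat E_e(t)=\frac1{2L}\int_{Lt-2}^{Lt}E_e^{\lfloor s\rfloor}ds$. By~\eqref{basic} and~\eqref{tele}, the rescaled states are admissible for $Lt\ge\Lambda+2$, and their total load is $\nu'=V/L$. They satisfy~\eqref{form} up to $O(1/L)$. By induction over unit intervals, on any interval of fixed length they stay within $O(1/L)$ of the solution having the same initial state.

A packed marking is unchanged by a step in which the junctions admit nothing. We may therefore extend its counters by $0$ to negative times. Lemma~\ref{Junction}, apart from the last claim of (b), then holds for all $k\ge1$, since its proof uses the rule for entering a junction only at step $k$. So the comparison holds from time $0$. At some fixed time $t_0>\ell+1$, and for $L$ large, the rescaled state is within $\delta/2$ of $\Gamma_\nu$, where $\nu=\sum b_e$. By continuity, it is within $\delta$ for all the markings in a neighborhood. We take this neighborhood small enough that $V$ varies by at most $1$.

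At time $t_0+T$ the state is then within $O(1/L)$ of $\Gamma_{\nu'}$, hence again within $\delta$ of $\Gamma_\nu$. This can be repeated indefinitely with the same constants. Take $T$ to be a multiple of the period. Each interval of length $T$ after the first then adds $2\varphi(\nu')T+O(1/L)$ to the rescaled $S_v$.
\end{IEEEproof}

\subsection{Traffic on a necklace}

The \emph{necklace} has $K$ junctions $i\in\mathbb Z/K\mathbb Z$. Link $i$ consists of two roads of length $L$ from $i+1$ to $i$, with $\alpha_e=1/2$. This network is standard, with $N=2KL$ and $g=KL$, so that $V/g=2d$. For $K=1$ it is the system of~\cite{FGQ} with two equal roads.

\begin{theorem}\label{Neck}
Fix $K$ and $d$ with $1/4+1/K<d<1-1/K$, and let $V=\lfloor dN\rfloor$. For $L$ large, the necklace has a $0$--$1$ marking with $V$ cars such that every marking in a neighborhood of it satisfies
$$\lo,\ \up=\frac{1-d}{3}+O(1/L).$$
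For $d\ne1/2$ and $L$ large the eigenvalue is unique. It equals $1/4$ if $d<1/2$, and $0$ if $d>1/2$.
\end{theorem}

The mechanism is the following. When a junction stops, the link behind it fills from density $1/4$ in time $3L$, and the next junction upstream stops. When the junction restarts, it spends time $2L$ on the priority road. Only then does the other road move, and the room created needs time $L$ to travel upstream. Both ends of the jam thus recede by one link in time $3L$, and the jam never dissolves.

\begin{IEEEproof}
\emph{Eigenvalues.} Let $\lambda>0$ be an eigenvalue. If a place of a priority road held, all its later sections would be tight, with content $1-\lambda>\lambda$. The last one would hold, forcing $\lambda=0$. So the priority sections contain $\lambda$. The other sections contain at most $1-\lambda$, and the junctions at most $1-2\lambda$. Hence $V\le K(L-2\lambda)$, with equality if the non-priority circuit is tight. By Lemma~\ref{Eigen}, $\lambda^*$ is therefore the unique eigenvalue when $V<K(L-1/2)$. When $V\ge KL$, only $\lambda=0$ is possible. It is obtained by filling the non-priority circuit and packing the remaining cars on the priority roads.

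\emph{Reduction.} In the limit system, $\ell_e=1$ and $\nu=2Kd$. We let $i$ range over $\mathbb Z$, and choose constants $c_i$ such that $c_{i+1}-c_i$ is the initial load of link $i$. If $r$ and $p$ are the roads of this link, put
$$n_i=c_i+S_i,\qquad Y_i=c_{i+1}-2b_r+2E_r .$$
Then $n_{i+K}=n_i+\nu$, and~\eqref{QH} gives
\begin{gather*}
W_i(t)=n_{i+1}(t-1)-n_i(t),\qquad 2Q_p=Y_i-(n_i-W_i),\\
2H_r(t)=2+Y_i(t-1)-n_{i+1}(t),\qquad (H_p-H_r)(t)=(n_i-Y_i)(t-1).
\end{gather*}
By~\eqref{form}, $Y_i$ is the running maximum of $n_i-W_i$, started from $Y_i(0)$. So $Y_i\le n_i$ at all times if this holds initially, and in any case once $Y_i$ has increased. The constraint $H_p\ge0$ is then redundant. The remaining rules say that
\begin{equation}\label{neck}
n_i(t)\le n_{i+1}(t-1),\qquad n_i(t)\le2+Y_{i-1}(t-1),
\end{equation}
and that $n_i$ has its maximal slope $1/2$ when both inequalities are strict. We call $2+Y_{i-1}(t-1)$ the \emph{ceiling} of $n_i$.

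\emph{The travelling jam.} Put $Z=2K-\nu$ and $G=2\nu-K$. Then $G+2Z=3K$, and the assumption on $d$ means that $G>4$ and $Z>2$. Call $s=t-3i$ the \emph{local time} of $i$. Define $n_i^*=2i+w(s)$ and $Y_i^*=2i+y(s)$ by the table
$$\begin{array}{|c||c|c|c|c|c|}
\hline
s&[-G,4-G]&[4-G,0]&[0,2]&[2,4]&[4,2Z]\\ \hline\hline
w&0&0&s/2&s/2&s/2\\ \hline
y&0&0&0&s-2&s/2\\ \hline
W_i&(s+G)/2&2&2-s/2&2-s/2&0\\ \hline
\end{array}$$
where $w$ and $y$ increase by $Z$ when $s$ increases by $3K$. We have $n^*_{i+K}=n^*_i+\nu$. The last row is $2+w(s-4)-w(s)$, and $y$ is the running maximum of $w-W_i$. The ceiling is $2i+y(s+2)$. It equals $n_i^*$ on $[-G,0]$ and exceeds it on $(0,2Z)$. So this is a periodic solution $\Gamma_\nu$, with period $3K$ and flow
$$\varphi(\nu)=Z/6K=(1-d)/3 .$$
Lemmas~\ref{NeckAbs} and~\ref{NeckStart} in the Appendix show that the family is absorbing and is reached from rest. We apply Lemma~\ref{Transfer} to packed markings with integer loads.
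\end{IEEEproof}

Taking $K$ large and $d$ close to $1/4$ shows that $g/2$ cannot be replaced by $\theta g$, for any $\theta>1/2$, as a condition for the flow to equal the eigenvalue. Just below $d=1/2$, the flow is about two thirds of the eigenvalue. Just above, it is about $1/6$ while the eigenvalue is $0$.

\subsection{Traffic on a network with three junctions}

Fix $0<\epsilon\le1/2$ and an integer $M$. The following balanced network has a diverge $1$, a crossing $2$ and a merge $3$.
$$\begin{array}{|c||c|c|c|c|c|}
\hline
\text{road}&\ra&\rr&\rp&\rf&\rz\\ \hline\hline
\text{ends}&3\to1&1\to2&1\to2&2\to3&2\to3\\ \hline
\ell_e&M&1&9&1&M\\ \hline
\alpha_e&1&1/2&1/2&1-\epsilon&\epsilon\\ \hline
\text{priority}&&\text{no}&\text{yes}&\text{yes}&\text{no}\\ \hline
\end{array}$$
Here $g=(M+2)L$ and $N=2\big((1+\epsilon)M+6-\epsilon\big)L$. In the stationary regime the surplus cars wait on the bypass $\rz$, where they block nobody. In the regime constructed below, each restart of junction $2$ leaves a gap in the priority stream on $\rf$. The queue of the bypass empties through this gap, and the surplus remains on the main road $\ra$.

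\begin{theorem}\label{Three}
Fix $X$ with $10<X<M/2-10$. Let $\nu=M+5-(1-\epsilon)X$ and $V=\lfloor\nu L\rfloor$. For $L$ large we have $V<g$, and the unique eigenvalue is $1/4$. There is a $0$--$1$ marking with $V$ cars such that every marking in a neighborhood of it satisfies
$$\lo,\ \up=\frac{X}{2(M+8)}+O(1/L).$$
\end{theorem}
\begin{IEEEproof}
\emph{Eigenvalues.} The bounds on $X$ give $M>40$ and, for $L$ large, $N/4<V<g$. By Lemma~\ref{Eigen}(a), an eigenvalue $\lambda<1/4$ would make the circuit $\ra,\rr,\rz$ tight. The sections of $\ra$ would contain more than $1/2$, and those of $\rz$ more than $3/4$. Then $V>\frac54(ML-1)>g$, a contradiction. Also $N/4+(1-\epsilon)(ML-1)>\frac54ML-1>g$, so $1/4$ is an eigenvalue by Lemma~\ref{Eigen}(b).

\emph{One cycle of the limit system.} We use the identity
\begin{equation}\label{HQ}
H_e(t)=\ell_e-\alpha_e\big(S_u(t)-S_u(t-2\ell_e)\big)-Q_e(t-\ell_e).
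\end{equation}
Take an instant as the origin of time and of the counters. We call it a \emph{start of type} $(x,U,Z)$ if:
\begin{itemize}
\item no junction has admitted anything during $[-9,0]$;
\item the loads of $\ra,\rr,\rp,\rf,\rz$ are $M-U,\,1,\,x,\,1,\,Z$;
\item $\min(t/2,U)\le C_\ra(t)\le U$ on $[0,M]$, and $A_\rz=Z$ on $[2U,M]$.
\end{itemize}
Let the type be close to $(3,X,\epsilon X)$, and put
\begin{equation}\label{map}
U'=\frac{U-Z}{1-\epsilon},\qquad U''=U'+3-x .
\end{equation}
Assume for the moment that $Q_\ra$, $H_\rp$ and $H_\rz$ stay positive. The solution is then as follows.
\begin{enumerate}
\item By~\eqref{form}, $S_3(t)=\min(t/2,A_3(t),U)$. Let $T_3$ be the time at which it reaches $U$. The queue of $\rf$ is served first, so $E_\rf=t/2$ on $[0,2]$. Then $Q_\rf=0$ on $[2,T_3]$, because $\rf$ has priority and its arrival rate is below $1/2$. By~\eqref{HQ}, $H_\rf$ is zero on $[0,1]$ and positive on $(1,T_3+1]$.

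\item Junction $2$ restarts at time $1$, and $S_2(t)=\min((t-1)/2,A_2(t))$ until it is blocked. It serves $\rp$ during $[1,1+2x]$ and $\rr$ during $[1+2x,3+2x]$. After that, $W_2=0$.

\item Junction $1$ restarts at time $2+2x$. By~\eqref{HQ}, $H_\rr$ stays positive at least until one unit after junction $2$ stops. Thus $S_1(t)=(t-2-2x)/2$, and for $t\ge11+2x$,
$$S_2(t)=x+1+\tfrac12S_1(t-1)+\tfrac12S_1(t-9)=(t-5)/2 .$$

\item For $2U\le t\le T_3$ we get $A_3(t)=1+(1-\epsilon)(t-6)/2+Z$. This reaches $U$ at time $2U'+6-2/(1-\epsilon)$, which lies in $[2U'+2,2U'+4)$ and so exceeds $2U$. This time is therefore $T_3$. Consequently $W_3(T_3)=0$ and $E_\rf(T_3)=U-Z$.

\item From time $T_3+1$ we have $C_\rf=U'$. Junction $2$ reaches this bound at $T_2=2U'+5$, with $E_\rr(T_2)=1+S_1(T_2-1)/2=U''/2$.

\item From time $T_2+1$ we have $C_\rr=U''$. Junction $1$ reaches this bound at $T_1=2U'+8$.
\end{enumerate}
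The loads are now $M-U'',1,3,1,\epsilon U'$. No junction admits anything until time $M+2+2x>T_1+9$. At that time $C_\ra$ begins to rise by $U''$ with slope $1/2$. The cars on $\rz$ have all arrived $2U'+3-2x<2U''$ units later. So $M+2+2x$ is a start of type $(3,U'',\epsilon U')$.

\emph{The periodic solution.} The state at rest with loads $M-X,1,3,1,\epsilon X$ is a start of type $(3,X,\epsilon X)$, and this type reproduces itself. We check the provisional assumption on the functions just constructed. Each junction admits at most $X$ in any interval of length $M$. Since $S_1\le S_3$, the load of $\ra$ is at least $M-X$, and $Q_\ra\ge M-2X>0$. Also $Q_\rp\le3$ and $Q_\rz\le\epsilon X$, so~\eqref{HQ} gives $H_\rp\ge3/2$ and $H_\rz\ge M-3\epsilon X>0$.

These functions are therefore the solution. From the second cycle on, it has period $M+8$ and flow $X/(2(M+8))$. Lemma~\ref{ThreeAbs} in the Appendix shows that these orbits form an absorbing family, and Lemma~\ref{Transfer} concludes.
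\end{IEEEproof}

\begin{corollary}\label{Sharp}
Among balanced networks with three junctions, with $V<g$ and with unique eigenvalue $1/4$, the following occur on open sets of markings, for every $\eta>0$.

(a) $0<\lo\le\up<\eta$, with all the splittings in the proportions $1/2,1/2$.

(b) For any given $\theta\in(1/2,1)$: $|V/g-\theta|<\eta$ and $N\up\le(1+\eta)(g-V)$.
\end{corollary}
\begin{IEEEproof}
For (a), take $\epsilon=1/2$ and $X=11$, then $M$ large, then $L$ large. For (b), take $X=(1-\theta)M/(1-\epsilon)$, with $\epsilon$ small enough that $X/M<1/2$. As $L$ and then $M$ tend to infinity, $V/g$ tends to $\theta$ and $N\up/(g-V)$ tends to $(1+\epsilon)/(1-\epsilon)$.
\end{IEEEproof}

\section{Conclusion}

On every balanced network, the eigenvalue gives the exact flow as long as the number of cars is at most half the girth. Between $g/2$ and $g$, at least $g-V$ cars move on average, and knowing that the eigenvalue is unique and maximal does not improve this guarantee. Priorities alone can sustain a jam for ever when no circuit can be filled. They can also keep the traffic moving when the only eigenvalue is zero.

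The threshold $g/2$ is optimal already for standard networks. The optimality of the bound $g-V$ is proved only for balanced networks. For standard networks with $g/2<V<g$, our results place the worst average number of moving cars between $g-V$ and, asymptotically, $(2g-V)/3$. We do not know its exact value.

\section{Appendix}

Both stability proofs use the same setting. Fix a small $\eta>0$ and a sufficiently large number of periods. If the initial state is close enough to $\Gamma_\nu$, the solution stays as close as we wish to a translate of the periodic solution during these periods. So a strict inequality which holds for the periodic solution on an open interval still holds on this interval shortened by $\eta$ at both ends. By (R2), a junction with $W_v>0$ whose counter is close to a constant bound, and which has no other active bound, reaches it within time $\eta$ and stays there. We write $\nu'$ for the total load of the perturbed solution.

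\begin{lemma}\label{NeckAbs}
The travelling jams of the necklace, for $G>4$ and $Z>2$, form an absorbing family.
\end{lemma}
\begin{IEEEproof}
After one period every $Y_i$ has increased, so~\eqref{neck} applies one time unit later. The successive stops of a junction correspond to the indices $i,i+K,\dots$. We consider only indices for which the times used below come after this initial stage.

\emph{1) The stop.} For local times in $[-G+\eta,2-\eta]$ we have $n_i-W_i<Y_i$, so $Y_i$ has a constant value $y_i$. Let $\tau_i$ be the last time at which $Y_i=y_i$. Its local time is within $\eta$ of $2$. Put
$$m_{i+1}=2+y_i,\qquad t_{i+1}=\tau_i+1 .$$
The ceiling of $n_{i+1}$ equals $m_{i+1}$ from the local time $-G-2+\eta$ of $i+1$ until $t_{i+1}$. Since $W_{i+1}>0$ after local time $-G+\eta$, we have $n_{i+1}=m_{i+1}$ from local time $1-G$ until $t_{i+1}$.

\emph{2) The restart.} Each $n_i$ has slope $1/2$ for local times in $[\eta,4-\eta]$. On $[\tau_i,\tau_i+1]$ we have $n_{i+1}(t-1)=m_{i+1}$, because $G>4$. On this interval $Y_i=n_i-W_i=2n_i-m_{i+1}$ therefore has slope $1$. So the ceiling of $n_{i+1}$ is inactive just after $t_{i+1}$, and
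$$n_{i+1}(t)=m_{i+1}+(t-t_{i+1})/2$$
until local time $4-\eta$. Using this formula for the index $i$ at time $\tau_i$, we get $y_i=2m_i+\tau_i-t_i-m_{i+1}$, that is,
\begin{equation}\label{rec}
2m_{i+1}-t_{i+1}=2m_i-t_i+1 .
\end{equation}
Hence there is a constant $u$, independent of $i$, such that $n_i$ follows the line $u+(t+i)/2$ just after $t_i$.

\emph{3) The run.} The ceiling stays inactive until local time $2Z-\eta$. Up to that time,
$$n_i(t)=\min\{u+(t+i)/2,\ n_{i+1}(t-1)\}.$$
We claim that the first term achieves the minimum. This is known for local times $s\le4-\eta$. For larger $s$, the time $t-1$ has local time $s-4\ge-\eta$ for $i+1$. If $t-1\le t_{i+1}$, then $n_{i+1}(t-1)=m_{i+1}\ge u+(t+i)/2$. Otherwise $n_{i+1}(t-1)=u+(t+i)/2$, by induction on $\lfloor(s+\eta)/4\rfloor$. This proves the claim.

\emph{4) The next stop.} Choose $\eta<Z-2$. For local times in $[2Z-\eta,2Z+1]$, step 3 gives $n_{i+1}(t-1)=u+(t+i)/2$, and step 1 shows that the ceiling is the constant $m_{i+K}-\nu'$. So $n_i$ follows its line until it meets the ceiling, and $W_i=0$ at that instant. Since $n_i-W_i\le Y_i\le n_i$, we get $Y_i=n_i$ during the stop. This means that $y_{i+K}=m_{i+K}$.

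For all later indices we thus have $m_{i+1}=m_i+2$, and $t_{i+1}=t_i+3$ by~\eqref{rec}. After a bounded number of periods, the solution is a translate of the travelling jam with load $\nu'$.
\end{IEEEproof}

\begin{lemma}\label{NeckStart}
Let $c_i=\min(2i,\nu)$ for $0\le i\le K$, with $c_{i+K}=c_i+\nu$. Share the load $c_{i+1}-c_i$ equally between the two roads of link $i$. The solution starting at rest is
$$n_i=\max(c_i,n_i^*),\qquad Y_i=\max(c_i,Y_i^*).$$
In particular it reaches $\Gamma_\nu$ in finite time.
\end{lemma}
\begin{IEEEproof}
Put $J=\lfloor\nu/2\rfloor$. It suffices to consider $0\le i\le J$, where $c_i=2i$, and $J-K<i<0$, where $c_i=0$. In the first case $n_i^*$ leaves the level $c_i$ at time $3i$. In the second it crosses this level at time $-i$, since $-4i<2Z$. So the proposed functions start at rest. The inequalities~\eqref{neck} and $Y_i\le n_i$ hold for the constants $c_i$ and for the travelling jam, hence for their maxima.

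For $t>0$, a counter has slope $1/2$ except in two situations:
\begin{itemize}
\item After shifting the index by a multiple of $K$, we have $n_j=2j$ and $t\le3j$, with $j\ge1$. Then $Y_{j-1}(t-1)\le2(j-1)$, so the ceiling is reached.
\item We have $J-K<i<0$ and $t\le-i$. Then $n_i(t)=0=n_{i+1}(t-1)$.
\end{itemize}
This verifies (R2).

It remains to see that $Y_i$ is the running maximum of $n_i-W_i$. We have $n_i-W_i\le c_i$ when $n_i=c_i$, and $n_i-W_i\le Y_i^*$ when $n_i=n_i^*$. Suppose that $Y_i$ is increasing at time $t$, with $Y_i^*(t)>c_i$. Then $n_i(t)=n_i^*(t)$. If $0\le i\le J$, then $t>3i+2$, so $n^*_{i+1}(t-1)\ge2i+2\ge c_{i+1}$. If $i<0$, then $n^*_{i+1}(t-1)\ge n_i^*(t)>0=c_{i+1}$. In both cases $W_i$ has the same value as in the travelling jam, so $Y_i=n_i-W_i$.
\end{IEEEproof}

\begin{lemma}\label{ThreeAbs}
The periodic orbits of Theorem~\ref{Three}, for $10<X<M/2-10$, form an absorbing family.
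\end{lemma}
\begin{IEEEproof}
Put $\Pi=M+8$. On the periodic solution, $Q_\ra$, $H_\rp$ and $H_\rz$ are always positive, so they remain positive for the perturbed one. Modulo $\Pi$, the periodic solution also has
\begin{gather*}
Q_\rp>0\text{ on }(T_2,\Pi+7),\quad W_2>0\text{ on }(T_2,\Pi+9),\quad W_3>0\text{ on }(T_3,\Pi+2),\\
H_\rf>0\text{ on }(1,T_2),\qquad H_\rr>0\text{ on }(8,T_1),
\end{gather*}
where $T_2=2X+5$ and $T_1=2X+8$.

By (R3), the perturbed $E_\rr$ is constant from $T_2+\eta$ until the time $\tau$, close to $\Pi+7$, at which $Q_\rp$ vanishes. So junction $1$ rests at its bound from $T_1+\eta$ until $\tau+1$. On $[\tau,\tau+1]$ nothing arrives on $\rp$ and $S_2$ has slope $1/2$. Hence $E_\rr$ has slope $1/2$ there, and $C_\rr$ has slope $1$ one unit later. Junction $1$ therefore restarts at $\tau+1$ with slope $1/2$. It keeps this slope until it meets its next bound, which is constant from $\Pi+T_2+1+\eta$. Its activity in this cycle is thus a single interval at slope $1/2$, with a volume $U$ close to $X$.

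It follows that $C_\ra$ is constant on $[T_1+\eta+M,\ \tau+1+M]$, and then rises by $U$ with slope $1/2$. During this constant stretch, junctions $3$, $2$ and $1$ successively reach their bounds. They do so at times close to $\Pi+T_3$, $\Pi+T_2$ and $\Pi+T_1$, hence more than $9$ units before the stretch ends. At its end $H_\ra=H_\rf=H_\rr=0$, so the loads of $\ra,\rf,\rr$ are $M-U,1,1$. The cars on $\rz$ finish arriving about $2X-3<2U$ units later. Thus $\tau+1+M$ is a start, of a type close to $(3,X,\epsilon X)$.

The cycle computed in the proof of Theorem~\ref{Three} now applies. After one cycle the type is $(3,U,Z)$, with new values of $U$ and $Z$. Conservation of the cars gives $\nu'=M+5-U+Z$. By~\eqref{map}, the next cycle has
$$U'=U''=\frac{M+5-\nu'}{1-\epsilon},$$
which is the parameter $X$ of $\Gamma_{\nu'}$. In this cycle $S_1$ and $S_2$ are those of $\Gamma_{\nu'}$. They determine $C_\ra$ and $A_\rz$ for the following cycle, from which the whole solution coincides with $\Gamma_{\nu'}$.
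\end{IEEEproof}

\end{document}
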